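# Three-phase solutions of variational problems with several constrained controls.

Claude

*Autonomous unpublished manuscript*

**Summary.** - *We maximize $\int f(t,x,\varphi)\,dt+\psi(x(T))$ subject to $\dot x=g(t,x,\varphi)$, with $n$ states and $m\le n$ controls $0\le\varphi_i\le1$. The functions $f,g$ are of class $C^2$, and for $i\le m$ the rate of the $i$-th state has a positive derivative in $\varphi_i$ and involves no other control. When the Hamiltonian has a negative definite Hessian in the controls, we find a pointwise inequality which is necessary and sufficient for a given control $\varphi_j$ to be first $1$, then interior, then $0$, for all initial states, time intervals and terminal values. If definiteness is assumed only in the controls other than $\varphi_j$ (no assumption when $m=1$), a criterion of the same kind is necessary and sufficient for this structure to hold, among generalized controls, for every integrand $f+\varepsilon x_j$, $\varepsilon>0$. The theorem of Bellman, Fleming and Widder for $n=m=1$ is a special case.*

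## § 1. Introduction.

Our subject is the order in which the constraints are active in the problem of maximizing

$$(1.1)\qquad \int_{t_0}^T f(t,x,\varphi)\,dt+\psi(x(T))$$

under the conditions

$$(1.2)\qquad \dot x=g(t,x,\varphi),\quad x(t_0)=c\in\mathbb R^n,\quad 0\le\varphi_i\le1\quad(i=1,\dots,m\le n).$$

We say that $\varphi_j$ has *three phases* if, for some $t_0\le t_1\le t_2\le T$ and almost everywhere,

$$(1.3)\qquad \varphi_j=1\ \text{ on }(t_0,t_1),\qquad 0<\varphi_j<1\ \text{ on }(t_1,t_2),\qquad \varphi_j=0\ \text{ on }(t_2,T).$$

Bellman, Fleming and Widder [3] studied the case $n=m=1$, $\psi=0$, $f=F(x,y)$, $g=G(x,y)$, where $y=\varphi x$. Their main theorem [3, (7.3)] gives (1.3) when $F,G\in C^2$ and

$$(1.4)\qquad \begin{gathered}0\le G\le qx+r,\quad F_x\ge0,\quad F_y\le0,\quad G_x\ge0,\quad G_y>0,\\ G_yF_{yy}-F_yG_{yy}<0,\quad F_{xy}\le0,\quad G_{xy}\le0.\end{gathered}$$

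For several states they obtained existence and first-order conditions [3, § 10], but no result on the order of the phases. A new effect appears there: the motion of one control can push another off its bound in the wrong direction.

Theorem (5.1) below decides the question for each control separately. It allows any number of states and controls, and data depending on time. No sign is imposed on $f_x$, $g$, $g_x$ or the mixed derivatives. We assume that each control drives a state of its own, and that the Hamiltonian has a negative definite Hessian in the controls *other than* $\varphi_j$. If the full Hessian is negative definite, a criterion (K) is equivalent to (1.3). In general (K) is equivalent to (1.3) for all the integrands $f+\varepsilon x_j$, $\varepsilon>0$. Sufficiency holds for each terminal value $\psi$, including $\psi=0$. Necessity refers to the family of all terminal values.

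The closest later results known to us concern particular models with one control. Johansson et al. [6] classify allocation schedules in a model of growth and reproduction with curved returns. Koshkin et al. [7, Thm. 3] find the order of the arcs in a two-state model linear in the control. Several of our tools are classical. The sign of a Poisson bracket governs an individual switching (see Agrachev and Motta [1, Cor. 1.5]), and bracket hypotheses were used to limit switchings by Sussmann [10]. The passage from a boundary inequality to an invariant set goes back to Nagumo [8]. What we add is an exact criterion for one control among several. It permits that control to jump or chatter, and permits the others to meet their bounds in any manner.

## § 2. Assumptions and Reductions.

Let $X\subset\mathbb R^n$ be open, $Q=[0,1]^m$ and $\psi\in C^1(X)$. Put

$$z=(t,x,\lambda),\qquad h(z,\varphi)=f(t,x,\varphi)+\lambda\cdot g(t,x,\varphi).$$

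Fix an index $j\le m$ and an open set $\Omega\subset\mathbb R\times X\times\mathbb R^n$. The standing assumptions are:

(2.1) a. $f$ and $g$ are of class $C^2$ on $\mathbb R\times X\times Q$.

b. For $i\le m$, the component $g_i$ depends on $\varphi$ only through $\varphi_i$, and $g_i'=\partial g_i/\partial\varphi_i>0$.

c. On $\Omega\times Q$, the Hessian of $h$ in the $m-1$ controls other than $\varphi_j$ is negative definite.

Condition (c) is empty when $m=1$.

Since a maximum need not be attained by an ordinary control, we admit *generalized controls*. These are measurable families $\mu_t$ of probability measures on $Q$, with $f$ and $g$ replaced by their $\mu_t$-averages. A *solution* is an optimal generalized control among those whose trajectories remain in $X$. For generalized controls, (1.3) means that $\mu_t$ is carried by the indicated set.

For a constant $\beta\in Q$ write $h^\beta=h(\cdot,\beta)$ and $g^\beta=g(\cdot,\beta)$. Let $L_\beta$ denote differentiation along the vector field $Z_\beta=(1,\,g^\beta,\,-h^\beta_x)$.

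We use three standard facts (see Warga [12]). A solution exists if all trajectories stay in a compact subset of $X$. A control that is optimal among ordinary controls is a solution. Finally, the maximum principle holds: to each solution belongs a Lipschitz curve $z(t)=(t,x(t),\lambda(t))$ with $\lambda(T)=\psi_x(x(T))$ such that, for almost all $t$,

$$(2.2)\qquad \dot z=\int Z_\beta(z)\,d\mu_t(\beta),\qquad \mu_t\text{ is carried by the maximizers of }h(z(t),\cdot).$$

A pair $z,\mu$ satisfying (2.2) is an *extremal*. It *lies in* $\Omega$ if $z(t)\in\Omega$ for $t_0<t<T$.

We first eliminate the other controls. For $z\in\Omega$ and $0\le s\le1$ let

$$k(z,s)=\max\{h(z,\varphi):\varphi\in Q,\ \varphi_j=s\}.$$

By (2.1c) the maximum is attained at a single point $\hat\varphi(z,s)$, which is locally Lipschitz in $(z,s)$. By (2.1b) this point does not depend on $\lambda_j$. The rule for differentiating a maximum (Danskin [5]) shows that $k\in C^1$, with

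$$(2.3)\qquad k_z=h_z(z,\hat\varphi(z,s)),\qquad k_s=h_{\varphi_j}(z,\hat\varphi(z,s)).$$

For $v=0,1$ set $N=g_j(t,x,v)-g_j(t,x,s)$ and

$$q_v(z,s)=\frac{k(z,v)-k(z,s)}{N}\quad(s\ne v),\qquad q_v(z,v)=\frac{k_s(z,v)}{g_j'(t,x,v)}.$$

This is the quotient of the averages of $k_s$ and $g_j'$ between $v$ and $s$. Hence it is continuous, and locally Lipschitz in $z$ uniformly in $s$. Define

$$\Theta_1(z)=\min_s q_1(z,s),\qquad \Theta_0(z)=\max_s q_0(z,s).$$

Some maximizer of $h(z,\cdot)$ has $\varphi_j=1$ if and only if $\Theta_1\ge0$, and all have $\varphi_j=1$ if $\Theta_1>0$. The same holds for $\varphi_j=0$ with $\Theta_0\le0$ and $\Theta_0<0$. If $e$ is the unit vector in the direction of $\lambda_j$, then

$$(2.4)\qquad q_v(z+\sigma e,s)=q_v(z,s)+\sigma.$$

Next we define the rates which enter the criterion. Let $\alpha=\hat\varphi(z,v)$ and $\beta=\hat\varphi(z,s)$; both are held constant in the differentiations. For $s\ne v$ put

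$$(2.5)\qquad \Delta_v(z,s)=\frac{L_\alpha(h^\alpha-h^\beta)}{N}=\frac{h^\alpha_t-h^\beta_t+g^\beta\cdot h^\alpha_x-g^\alpha\cdot h^\beta_x}{N}.$$

For $s=v$ let $J=\{i:0<\alpha_i<1\}$, and evaluate at $(z,\alpha)$ the vector

$$r=L_\alpha h_\varphi=h_{\varphi t}+h_{\varphi x}\,g-g_\varphi^{\top}h_x.$$

Denoting blocks of $h_{\varphi\varphi}$ by subscripts, put

$$(2.6)\qquad \Delta_v(z,v)=\frac{r_j-h_{jJ}\,h_{JJ}^{-1}\,r_J}{g_j'}.$$

The criterion is the following.

**(K)** *For $v=0,1$, $z\in\Omega$ and $0\le s\le1$: if $\Theta_v(z)=q_v(z,s)=0$, then $\Delta_v(z,s)\le0$.*

Thus, at a maximizer $\alpha$ with $\alpha_j=v$, we test (2.5) for each other maximizer $\beta$, and we test (2.6) if $h_{\varphi_j}(z,\alpha)=0$. We say that (K) holds *with a margin* if each point of $\Omega$ has a neighborhood in which it holds with $\Delta_v\le-\delta$ for some $\delta>0$.

Concavity in $\varphi_j$ will be used only in the following form, and only where stated.

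**(L)** *Each point of $\Omega$ has a neighborhood and a constant $\kappa>0$ such that, in this neighborhood, $k(z,v)-k(z,s)\ge\kappa(v-s)^2$ for all $s$ whenever $v\in\{0,1\}$ maximizes $k(z,\cdot)$.*

If $h_{\varphi\varphi}$ is negative definite on $\Omega\times Q$, then (2.1c) and (L) hold for every $j$. In that case the maximizer of $h$ is unique, so solutions lying in $\Omega$ are ordinary continuous controls, and only (2.6) enters (K).

## § 3. Sufficiency of the Criterion.

The letters $C$ and $\kappa$ denote positive constants, which depend only on the data and on a closed ball $U\subset\Omega$.

(3.1) LEMMA. - *If $z$ and $z+\sigma e$ are in $U$, then*

$$|\Delta_v(z,s)|\le C,\qquad |\Delta_v(z+\sigma e,s)-\Delta_v(z,s)|\le C|\sigma|.$$

*If $z(t)=(t,x(t),\lambda(t))$ is a Lipschitz curve in $U$ and $\alpha=\hat\varphi(z(t),v)$, then, outside a null set of $t$ independent of $s$,*

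$$\Big|\frac d{dt}q_v(z(t),s)-\Delta_v(z(t),s)\Big|\le C\big(|q_v(z(t),s)|+|\dot z-Z_\alpha|\big).$$

PROOF: A change of $\lambda_j$ leaves $\alpha$, $\beta$ and $J$ unaltered. The numerator in (2.5) is affine in $\lambda$, with coefficients that are $C^1$ in $(\alpha,\beta)$ and vanish for $\alpha=\beta$. Since $|\alpha-\beta|\le C|v-s|$ and $|N|\ge\kappa|v-s|$, the first two bounds follow for $s\neq v$. For $s=v$ they hold because $r$ is affine in $\lambda$, while $h_{jJ}$ and $h_{JJ}$ do not involve $\lambda_j$.

For $s\ne v$ the function $q_v(\cdot,s)$ is $C^1$, with gradient bounded independently of $s$. By (2.3),

$$L_\alpha q_v=\Delta_v-q_v\,\frac{L_\alpha N}{N},$$

and $|L_\alpha N|\le C|v-s|$. This gives the last bound wherever $\dot z$ exists.

For $s=v$, take an interior time at which $z$ and the Lipschitz function $\alpha$ are differentiable. The components of $\alpha$ outside $J$ are at an extreme value, so their derivatives vanish. For $i\in J$ we have $h_{\varphi_i}(z,\alpha)=0$ at all nearby times, whence $h_{JJ}\dot\alpha_J=-h_{\varphi_Jz}\dot z$. Therefore

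$$\frac d{dt}h_{\varphi_j}(z,\alpha)=\big(h_{\varphi_jz}-h_{jJ}h_{JJ}^{-1}h_{\varphi_Jz}\big)\dot z.$$

With $Z_\alpha$ in place of $\dot z$, the right side is the numerator of (2.6). Differentiating the denominator $g_j'$ of $q_v(z,v)$ adds a term bounded by $C|q_v|(1+|\dot z-Z_\alpha|)$. As $q_v$ is bounded, the lemma follows.

In the next two lemmas $z,\mu$ is an extremal lying in $\Omega$, and we write

$$\Theta(t)=\Theta_1(z(t)),\qquad \omega(t)=\int(1-\beta_j)\,d\mu_t(\beta).$$

We fix a time $\tau\in(t_0,T)$ with $\Theta(\tau)=0$, and a small ball $U$ centered at $z(\tau)$.

(3.2) LEMMA. - *Let (K) hold in $U$ with $\Delta_1\le-\delta$, where $\delta\ge0$. Then, for almost all $t$ near $\tau$,*

$$\dot\Theta\le-\delta+C|\Theta|+C\omega.$$

PROOF: Let $\dot\Theta(t)$ exist, let (2.2) hold at $t$, and let $t$ be outside the null set of (3.1). Choose $s$ with $\Theta(t)=q_1(z(t),s)$. The function $q_1(z(\cdot),s)-\Theta$ is nonnegative and vanishes at $t$, so its derivative there is zero.

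Every maximizer $\beta$ equals $\hat\varphi(z,\beta_j)$. Hence $|\beta-\alpha|\le C(1-\beta_j)$ and $|\dot z-Z_\alpha|\le C\omega$. By (3.1),

$$\dot\Theta\le\Delta_1(z,s)+C|\Theta|+C\omega.$$

For $t$ near $\tau$ the point $z'=z-\Theta e$ is in $U$. By (2.4), $\Theta_1(z')=q_1(z',s)=0$. So $\Delta_1(z',s)\le-\delta$, and (3.1) gives $\Delta_1(z,s)\le-\delta+C|\Theta|$.

Without concavity in $\varphi_j$, the term $\omega$ need not be small when $\Theta$ is small. The next lemma shows that it is small on average.

(3.3) LEMMA. - *If $\delta>0$ in (3.2), then $\int_t^\tau\omega=o(\tau-t)$ as $t\uparrow\tau$.*

PROOF: The function

$$u(t)=\max_s k(z(t),s)-k(z(t),1)$$

is Lipschitz and nonnegative, and $u(\tau)=0$. Let $t$ be a time at which $\dot u$ exists and (2.2) holds, and let $\alpha=\hat\varphi(z(t),1)$. If $\beta$ is a maximizer at time $t$, then $u-h^\beta(z)+k(z,1)$ is nonnegative and vanishes at $t$. By (2.2) and (2.3),

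$$\dot u=\int L_\gamma(h^\beta-h^\alpha)\,d\mu_t(\gamma).$$

Now $L_\gamma h^\beta=h^\beta_t+\{\gamma,\beta\}$, where $\{\gamma,\beta\}=g^\gamma\cdot h^\beta_x-g^\beta\cdot h^\gamma_x$ is antisymmetric. We integrate in $\beta$ against $\mu_t$. The double integral of $\{\gamma,\beta\}$ vanishes, and there remains

$$\dot u=\int\big(h^\beta_t-h^\alpha_t+\{\alpha,\beta\}\big)\,d\mu_t(\beta)=-\int N\,\Delta_1(z,\beta_j)\,d\mu_t(\beta).$$

Here $N$ is taken at $s=\beta_j$, so that $\kappa(1-\beta_j)\le N\le C(1-\beta_j)$.

Let $\eta>0$. Any limit of maximizers as $t\to\tau$ is a maximizer at $z(\tau)$, and $\Delta_1(z,s)$ is continuous for $s<1$. Thus, for $t$ near $\tau$, each maximizer with $\beta_j\le1-\eta$ has $\Delta_1(z(t),\beta_j)\le-\delta/2$. For the remaining maximizers $|N\Delta_1|\le C\eta$. Consequently

$$\dot u\ge\tfrac12\kappa\delta(\omega-\eta)-C\eta.$$

Since $u(\tau)-u(t)\le0$, integration gives

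$$\int_t^\tau\omega\le\Big(1+\frac{2C}{\kappa\delta}\Big)\eta\,(\tau-t)$$

for $t$ near $\tau$. The constants do not depend on $\eta$, which is arbitrary.

An *initial* interval is one of the form $(t_0,t_1)$ or $(t_0,t_1]$, possibly empty. *Final* intervals are defined in the same way.

(3.4) THEOREM. - *Let (2.1) and (K) hold, and consider an extremal lying in $\Omega$.*

*(a) The times in $(t_0,T)$ with $\Theta_1>0$ form an initial interval, and those with $\Theta_0<0$ form a final interval.*

*(b) If (L) holds, or if (K) holds with a margin, then $\varphi_j$ has three phases.*

PROOF: It suffices to treat $v=1$. Indeed, replace $t,\lambda,\varphi,g$ by $-t,-\lambda,(1,\dots,1)-\varphi,-g$, keeping the values of $f$. This preserves $h$, the extremals and the hypotheses. The new $\Theta_1$ and $\Delta_1$ are the old $-\Theta_0$ and $\Delta_0$.

If (a) fails, there is a zero $\tau$ of $\Theta$ with $\Theta>0$ immediately to its right. There $\omega=0$, so (3.2) gives $\dot\Theta\le C\Theta$. This contradicts $\Theta(\tau)=0$.

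For (b), let $\Sigma=\{t\in(t_0,T):\Theta(t)\ge0\}$, a relatively closed set. We claim that $\Sigma$ contains a left neighborhood of each of its points $\tau$. Only the case $\Theta(\tau)=0$ needs proof.

Suppose (L) holds. On $\Sigma$ every maximizer has $\varphi_j=1$. If $t$ is near $\tau$, $\Theta(t)<0$, and $s$ maximizes $k(z(t),\cdot)$, then (L) at $z'=z-\Theta e$ gives

$$\kappa(1-s)^2\le k(z',1)-k(z',s)\le|\Theta|N\le C|\Theta|(1-s).$$

Thus $\omega\le C|\Theta|$, and (3.2) becomes $\dot\Theta\le C|\Theta|$. So $e^{Ct}\Theta$ does not increase while $\Theta<0$, and $\Theta$ cannot rise from a negative value to zero near $\tau$. This proves the claim.

Suppose instead that (K) holds with a margin. By (3.2) and (3.3),

$$\Theta(\tau)-\Theta(t)\le-\delta(\tau-t)+o(\tau-t).$$

So $\Theta>0$ in a left neighborhood of $\tau$, which proves the claim. It also shows that the zeros of $\Theta$ are countable.

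In either case $\Sigma$ is an initial interval, and $\mu_t$ is carried by $\{\varphi_j=1\}$ for almost all $t\in\Sigma$. Outside $\Sigma$ no maximizer has $\varphi_j=1$. Together with the corresponding statement for $v=0$, this is (1.3).

## § 4. Necessity of the Criterion.

A failure of (K) must be turned into an actual maximum with the wrong order of phases. For this we use integral curves of the locally Lipschitz field $z\mapsto Z_{\hat\varphi(z,v)}(z)$, which we call *$v$-curves*. A sufficiently concave terminal value keeps every solution close to a given short $v$-curve.

(4.1) LEMMA. - *Let $U'$ be the ball concentric with $U$ and of half its radius. There are $K,\eta,C>0$ with the following property. Let $\bar z=(t,\bar x,\bar\lambda)$ be a $v$-curve in $U'$ on $[t_0,T]$, where $T-t_0\le\eta$. Suppose that, for some $\nu\ge0$ and all $t,s$,*

$$k(\bar z(t),s)-k(\bar z(t),v)\le\nu|s-v|.$$

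*Take*

$$c=\bar x(t_0),\qquad \psi(x)=\bar\lambda(T)\cdot(x-\bar x(T))-K|x-\bar x(T)|^2.$$

*Then a solution exists, and every solution satisfies $|z(t)-\bar z(t)|\le C\nu$. If $v$ fails to maximize $k(\bar z(t),\cdot)$ at some time, then no solution has $\varphi_j=v$ almost everywhere.*

PROOF: For small $\eta$ all trajectories stay in the projection of $U$, so a solution exists. Let $\alpha(t)=\hat\varphi(\bar z(t),v)$. For an arbitrary generalized control with trajectory $x$, put $\xi=x-\bar x$ and

$$A=\iint|\beta_j-v|,\qquad B=\iint|\beta-\hat\varphi(\bar z,\beta_j)|^2,\qquad D=\iint|\beta-\alpha|,$$

all integrals being against $d\mu_t(\beta)\,dt$. The Lipschitz property of $\hat\varphi$, Schwarz's inequality and Gronwall's inequality give

$$D^2\le C(A^2+\eta B),\qquad \max|\xi|\le CD.$$

By (2.1b), the difference $g_j(t,\bar x,\beta_j)-g_j(t,\bar x,v)$ has a fixed sign and modulus at least $\kappa|\beta_j-v|$. Hence $|\xi_j(T)|\ge\kappa A-C\eta D$, and

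$$|\xi(T)|^2\ge\tfrac12\kappa^2A^2-C\eta^2D^2.$$

Let $\Pi$ be the value of (1.1) for $\mu$ minus its value for $\alpha$. Integrating the derivative of $\bar\lambda\cdot\xi$, we find

$$\Pi=\iint\big[h(t,x,\bar\lambda,\beta)-h(\bar z,\alpha)-h_x(\bar z,\alpha)\cdot\xi\big]-K|\xi(T)|^2.$$

The bracket equals $h(\bar z,\beta)-h(\bar z,\alpha)+O(|\xi|^2+|\xi||\beta-\alpha|)$. By (2.1c) and the hypothesis,

$$h(\bar z,\beta)-h(\bar z,\alpha)\le\nu|\beta_j-v|-\kappa|\beta-\hat\varphi(\bar z,\beta_j)|^2.$$

Therefore, provided $K\eta^2\le1$ and $\eta\le1$,

$$\Pi\le\nu A-\kappa B+C_1(A^2+\eta B)-\tfrac12K\kappa^2A^2,$$

with $C_1$ independent of $K$ and $\eta$. Choose $K=2(C_1+1)/\kappa^2$, and then $\eta$ so small that also $C_1\eta\le\kappa/2$. We obtain

$$\Pi\le\nu A-A^2-\tfrac12\kappa B.$$

For a solution $\Pi\ge0$. So $A\le\nu$, $B\le C\nu^2$, and $D+\max|\xi|\le C\nu$. Since $\lambda(T)-\bar\lambda(T)=-2K\xi(T)$, Gronwall's inequality applied to the equations for $\lambda$ and $\bar\lambda$ gives $|\lambda-\bar\lambda|\le C\nu$.

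Finally, if a solution has $A=0$, then $B=0$. It is then the control $\alpha$, and $z=\bar z$. By (2.2) and continuity, $v$ maximizes $k(\bar z(t),\cdot)$ for all $t$.

(4.2) THEOREM. - *Let (2.1) hold, and let (K) fail at some point of $\Omega$. Then there are $t_0,T,c$ and a concave quadratic $\psi$ for which solutions exist, all of them lie in $\Omega$, and each of them violates both (1.3) and conclusion (a) of (3.4).*

PROOF: Suppose that $\Theta_v(z^*)=q_v(z^*,s)=0$ and $\Delta_v(z^*,s)>0$.

We first arrange that $\Delta_v(\cdot,s)$ is continuous near $z^*$. This is automatic if $s\ne v$. If $s=v$, let $\alpha=\hat\varphi(z^*,v)$. For each $i\ne j$, increase $\lambda_i$ slightly if $\alpha_i=1$, and decrease it slightly if $\alpha_i=0$. By (2.1b) this adds to $h$ a function of $\varphi$ which is largest at $\alpha$. So $\alpha$ remains a maximizer, $h_{\varphi_j}$ remains zero there, and $\Delta_v$ remains positive. At the new point, again called $z^*$, we have $h_{\varphi_i}\ne0$ for every $i\notin J\cup\{j\}$. Hence $J$ is constant near $z^*$, and $\Delta_v(\cdot,v)$ is continuous there.

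Take $U$ centered at $z^*$, and let $t^*$ be the time coordinate of $z^*$. By (3.1), $q_v(\cdot,s)$ increases strictly along the $v$-curve through $z^*$, near $t^*$.

Let $v=1$. On this curve $q_1(\cdot,s)<0$ at a time $t'<t^*$, which we take so close to $t^*$ that $t^*-t'<\eta$ and the arc is interior to $U'$. For small $\sigma>0$, the $1$-curve $\bar z$ through $z^*+\sigma e$ stays in $U'$ on $[t',t^*]$ and satisfies

$$\Theta_1(\bar z(t'))<0,\qquad \Theta_1(\bar z(t^*))=\sigma.$$

Let $[a,t^*]$ be the largest interval ending at $t^*$ on which $\Theta_1(\bar z)\ge0$. There are times $t_0<a$, arbitrarily close to $a$, with $\Theta_1(\bar z(t_0))<0$. Apply (4.1) on $[t_0,T]$ with $T=t^*$. We may let $\nu\to0$ as $t_0\uparrow a$.

For $t_0$ close enough to $a$, every solution therefore lies in $\Omega$ and has $\Theta_1(z(T))>0$. So $\varphi_j=1$ near $T$. By (4.1), $\varphi_j$ is not $1$ almost everywhere. This violates both assertions.

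For $v=0$, follow the $0$-curve $\bar z$ forward from $z^*-\sigma e$. Take $t_0=t^*$, and take $T$ just beyond the largest interval starting at $t^*$ on which $\Theta_0(\bar z)\le0$, with $\Theta_0(\bar z(T))>0$. By (4.1), every solution lies in $\Omega$ and has $\Theta_0(z(t_0))<0$, while $\varphi_j$ is not $0$ almost everywhere. Again both assertions fail.

## § 5. The Structure Theorem.

Here "every solution" means every solution lying in $\Omega$, for every choice of $t_0$, $T$, $c$ and $\psi$.

(5.1) THEOREM. - *Let (2.1) hold. The following statements are equivalent.*

*(A) Condition (K) holds.*

*(B) Along every solution, $\{\Theta_1>0\}$ is an initial interval and $\{\Theta_0<0\}$ is a final interval.*

*(C) For each $\varepsilon>0$, the control $\varphi_j$ has three phases in every solution of the problem with integrand $f+\varepsilon x_j$.*

*If (L) holds, in particular if $h_{\varphi\varphi}$ is negative definite on $\Omega\times Q$, they are also equivalent to:*

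*(D) The control $\varphi_j$ has three phases in every solution.*

PROOF: Theorems (3.4) and (4.2) give the equivalence of (A) and (B), and under (L) that of (A) and (D).

Replacing $f$ by $f+\varepsilon x_j$ preserves (2.1), $\hat\varphi$, $q_v$ and $\Theta_v$. It adds $-\varepsilon\,\partial/\partial\lambda_j$ to each $L_\alpha$, and so by (2.1b) replaces $\Delta_v$ by $\Delta_v-\varepsilon$. If (K) holds, it then holds with a margin, and (3.4) gives (C). If (K) fails, it still fails for small $\varepsilon$, and (4.2) contradicts (C).

REMARK: Without (L), statement (A) does not imply (D). For $n=m=1$, $f=0$, $g=\varphi$ we have $\Delta_v=0$, yet every control is optimal when $\psi=0$.

We now express the criterion in the variables of [3]. Let $m=n$, let $X$ be the positive orthant, and consider

$$(5.2)\qquad \max\int_0^TF(x,y)\,dt+\psi(x(T)),\qquad \dot x_i=G_i(x,y_i),\qquad 0\le y_i\le x_i,$$

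with $F,G\in C^2$ and $G_i'=\partial G_i/\partial y_i>0$. Put $\varphi_i=y_i/x_i$ and $H=F+\lambda\cdot G$. At a maximizer $y$ with $y_j\in\{0,x_j\}$ and $H_{y_j}=0$, let

$$J=\{i:0<y_i<x_i\},\qquad S=\{i:y_i=x_i\},$$

$$\rho_i=\sum_lH_{y_ix_l}G_l+\sum_{l\in S}H_{y_iy_l}G_l-G_i'H_{x_i}.$$

We have $h_{\varphi_i}=x_iH_{y_i}$ and $h_{x_i}=H_{x_i}+\varphi_iH_{y_i}$. Hence, for $i\in J\cup\{j\}$,

$$r_i=x_i\Big(\rho_i+\sum_{l\in J}H_{y_iy_l}\varphi_lG_l\Big).$$

The last sum cancels in (2.6). Under (L), therefore, (K) says that at all such points

$$(5.3)\qquad \rho_j-H_{jJ}H_{JJ}^{-1}\rho_J\le0,$$

the blocks being those of $H_{yy}$.

REMARK: Let $n=1$, $G_y>0$ and $G_yF_{yy}-F_yG_{yy}<0$. As a function of the velocity $G$, the Hamiltonian has second derivative $(G_yF_{yy}-F_yG_{yy})/G_y^3<0$. So its maximizer is unique and continuous, and (L) holds for all $\lambda$. At $y=vx$ and $\lambda=-F_y/G_y$,

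$$G_y\rho=G(G_yF_{xy}-F_yG_{xy})+vG(G_yF_{yy}-F_yG_{yy})+G_y(F_yG_x-F_xG_y).$$

Under (1.4) none of the three terms is positive. Thus (5.1) contains Theorem (7.3) of [3], now with an arbitrary terminal value. Its variant (7.8) follows in the same way.

For several states, the following sign conditions suffice. The hypothesis on $F_{y_iy_l}$ is of the supermodular type used in comparative statics by Topkis [11] and Amir [2].

(5.4) THEOREM. - *In problem (5.2), let $H_{yy}$ be negative definite whenever $\lambda>0$. Suppose that for all $i,l$*

(1) $G_i\ge0$, $\ \partial G_i/\partial x_l\ge0$, $\ F_{x_l}>0$, $\ \psi_{x_l}\ge0$;

(2) $F_{y_ix_l}\le0$, $\ \partial G_i'/\partial x_l\le0$;

(3) $0\le F_{y_iy_l}\le-F_{y_ix_l}$ *when* $i\ne l$.

*Then in every solution each $y_j$ is continuous on $(0,T)$ and satisfies successively $y_j=x_j$, $\ 0<y_j<x_j$, $\ y_j=0$, where any of the phases may be absent.*

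PROOF: At a maximizer $\varphi_iH_{y_i}\ge0$. Hence $-\dot\lambda\ge F_x+G_x^\top\lambda$ componentwise, with $F_x$ and $G_x$ averaged against $\mu_t$. By (1), $\lambda(t)>0$ for $t<T$. So every solution lies in $\Omega=\{\lambda>0\}$.

On $\Omega$, conditions (1)-(3) and $H_{y_iy_i}<0$ give $\rho_i\le0$. A positive definite symmetric matrix with nonpositive off-diagonal entries has a nonnegative inverse [4, Ch. 6]. Thus $-H_{jJ}H_{JJ}^{-1}\ge0$, and (5.3) follows. Apply (5.1).

## § 6. Examples.

EXAMPLE 1: In (5.2) take $G_i=y_i$ and $F=R(x)-\Gamma(y)$, with $W=\Gamma_{yy}$ positive definite. Let $M=W^{-1}$, and let $\Omega$ be the whole space. We show that all the controls have three phases, for all $c,T,\psi$, provided

$$(6.1)\qquad M_{il}\le0\quad(i\ne l),\qquad b=MR_x\ge0$$

throughout $0\le y\le x$. *When $R$ is linear and $\Gamma$ is quadratic, (6.1) is also necessary.*

Every $y$ with $0\le y\le x$ is the maximizer for $\lambda=\Gamma_y(y)$, and then $H_y=0$. Also $\rho=-Wb'$, where $b'_l=b_l+x_l$ for $l\in S$ and $b'_l=b_l$ otherwise. Put $I=J\cup\{j\}$, and let $E$ be its complement. The left side of (5.3) is a positive multiple of $(W_{II}^{-1}\rho_I)_j$. Since $W_{II}^{-1}W_{IE}=-M_{IE}M_{EE}^{-1}$, the criterion reads

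$$b'_j-M_{jE}M_{EE}^{-1}b'_E\ge0.$$

This follows from (6.1), because then $M_{EE}^{-1}\ge0$.

Conversely, let $M$ and $b$ be constant. Taking $y_j=0$ and all other components interior gives $b_j\ge0$. Taking $y_j=0$, $y_l=x_l$ and the rest interior gives

$$b_j-\frac{M_{jl}}{M_{ll}}(b_l+x_l)\ge0.$$

Letting $x_l\to\infty$, we find $M_{jl}\le0$. Sign conditions on all the vectors $W_{II}^{-1}a_I$, for a given vector $a$, also occur in parametric linear complementarity; see Pang and Chandrasekaran [9].

For instance, let

$$F=a_1x_1+a_2x_2-\tfrac12(y_1^2+2\theta y_1y_2+y_2^2),\qquad a_1,a_2>0,\quad|\theta|<1.$$

Both controls have three phases for all $c,T,\psi$ if and only if

$$0\le\theta\le\min(a_1/a_2,\ a_2/a_1).$$

For every $0\le\theta<1$ we have $F_x>0$, $F_y\le0$, $F_{xy}=0$, and $F_{yy}$ negative definite, while $G=y$. So the direct analogues of (1.4), which for one state suffice for all terminal values, do not suffice for two.

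EXAMPLE 2: We next consider one control, $n$ states, discounting, and no concavity. Let

$$f=e^{-\gamma t}p(\varphi)P(x),\qquad \dot x=a(x)+b(\varphi)P(x)\,w.$$

The functions are $C^2$, with $P>0$, $b'>0$ and $p'<0$, and $w$ is a constant vector with positive components. The shapes of $b$ and $p$ are otherwise arbitrary. Put

$$\theta_1=\sup_{s<1}\frac{p(s)-p(1)}{b(1)-b(s)},\qquad \theta_0=\inf_{s>0}\frac{p(0)-p(s)}{b(s)-b(0)}.$$

Then $w_1\Theta_v=\lambda\cdot w-e^{-\gamma t}\theta_v$. At the points tested in (K),

$$w_1\Delta_v=e^{-\gamma t}\big[\gamma\theta_v-(p(v)+\theta_vb(v))\,w\cdot P_x\big]-\lambda\cdot a_xw.$$

Take $\Omega=\{\lambda>0\}$, and form the supremum over positive $\lambda$ with $\lambda\cdot w=e^{-\gamma t}\theta_v$. We find that (K) is exactly

$$(6.2)\qquad \big(p(v)+\theta_vb(v)\big)\,w\cdot P_x\ \ge\ \theta_v\Big(\gamma-\min_i\frac{(a_xw)_i}{w_i}\Big),\qquad x\in X,\quad v=0,1.$$

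If these inequalities are strict, (K) holds with a margin.

Suppose further that $P_x>0$, $p(0)>0$, $b(0)\ge0$, $\psi_x\ge0$, and that $a_x$ has nonnegative off-diagonal entries. Comparing the maximum of $h$ with its value at $\varphi=0$ gives

$$-\dot\lambda\ge\big(e^{-\gamma t}p(0)+b(0)\,\lambda\cdot w\big)P_x+a_x^\top\lambda.$$

Hence $\lambda>0$ for $t<T$. Under these hypotheses and the strict form of (6.2), Theorem (3.4) shows that every solution has three phases, however often $b$ and $p$ change from convex to concave.
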